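# Only label effects need labels: semi-supervised domain adaptation when every causal mechanism shifts

Claude

*Autonomous unpublished manuscript*

## Abstract

Semi-supervised domain adaptation (SSDA) combines source data, unlabeled target data and a few target labels. For anticausal linear structural causal models (SCMs), Ha and Chen showed that the number of labels needed scales with the dimension of the intervention. We treat nonlinear acyclic SCMs in which the label has both causes and effects, and show that a much smaller quantity governs the problem. Each mechanism splits into a baseline that does not involve the label and a *label effect*, which is a conditional odds ratio. All baselines may change nonparametrically at no cost in labels.

Our main theorem says that the Bayes predictor is a stable function of the covariate law and the label effects, uniformly in the dimension and with no smoothness or boundedness conditions. The dependence is Lipschitz for two classes. It is Hölder for any finite number of classes, and Lipschitz dependence fails for three. Consequently, given a causal order and an accurate generative model of the target covariates, about $r\log d$ labels suffice when $r$ of $d$ label-effect parameters change. We prove a lower bound that matches up to a logarithm, and show that without unlabeled data the same problem can require $2^d$ labels. For regression with bounded label effects we obtain the corresponding fast rate.

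## 1 Introduction

A predictor trained in one domain is often deployed in another, where covariates are cheap and labels are expensive. SSDA asks how few target labels are enough once source data and unlabeled target data have been used. The answer depends on how the domains are related. SCMs describe this relation through interventions on the mechanisms that generate the variables.

Ha and Chen [12] analyzed three kinds of $r$-dimensional intervention on an anticausal linear SCM with $d$ covariates. In each case, $n$ target labels give excess squared risk of order $r/n$, up to logarithms, in place of $d/n$. They left open nonlinear models, mixed causal-anticausal models and classification losses.

In a nonlinear model, the dimension of the intervention is a poor guide. Changing how one biomarker depends on the others is already an infinite-dimensional intervention, and it changes the Bayes predictor by an unknown function of many variables. A new hospital or instrument may change every such dependence, leaving no invariant covariate mechanism to rely on.

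We show that few labels can still suffice. Unlabeled data determine everything about the target except the way the label enters each mechanism. The difficulty is quantitative. The predictor is reconstructed by solving $d$ nested inverse problems, and an error in one is passed to all later ones. We prove that the resulting error has a bound that does not depend on $d$.

### 1.1 Our contributions

First, we prove a dimension-free stability theorem for this reconstruction (Theorem 3.2). It holds for arbitrary covariate spaces and arbitrarily strong label effects.

Second, we give a fine-tuning method that accepts any estimate of the target covariate law. Table 1 lists its guarantees.

Third, we prove a minimax lower bound in both target sample sizes (Theorem 4.2). It shows that unlabeled data can reduce the label requirement from $2^d$ to $r\log d$.

| Label | Condition on effect sizes | Loss | Bound |
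|---|---|---|---|
| Two classes | none | $L^1$ posterior error | $\sqrt{r/n}+\varepsilon$ |
| $K$ classes | none | $L^1$ posterior error | $K^C(\sqrt{r/n}+\varepsilon^{1/K^C})$ |
| Bounded real | bounded sum of squares | excess squared risk | $r/n+\varepsilon^2$ |

*Table 1. Upper bounds, omitting constants and one logarithm. Here $r$ counts the changed label-effect parameters, and $\varepsilon$ is the error of the estimates built from source and unlabeled data.*

### 1.2 Related work

*Adaptation under SCMs.* Chen and Bühlmann [5] and Ha and Chen [12] study linear SCMs. Kostin et al. [16] determine when target labels can select among source-trained linear predictors on possibly invariant feature sets. We compete with the unrestricted target Bayes predictor, which may be far from every source predictor.

*Unchanged children of the label.* Sparse joint shift [4], the method of Goddard and Xiang [10], and the Gaussian EM method of Javidian [15] use covariates whose conditional law or mean is unchanged. These covariates allow an unrestricted change in the label's own mechanism. Our setting is complementary. No covariate mechanism need be unchanged, but the change in the label's mechanism counts toward $r$.

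*Odds ratios.* Describing a law by a marginal and conditional odds ratios is classical [1, 3, 18]. Proposition 3.1 is a version of this fact, and we claim no novelty for it. Factorizable joint shift [13, 19] keeps the odds ratio between the label and the entire covariate vector fixed. It corresponds to a single step of our recursion. The interventions considered here generally change that odds ratio nonparametrically.

*Stability of matrix scaling.* Each step of the recursion is a scaling, or Schrödinger, problem. Quantitative stability of one such problem is known under conditions on its kernel [6, 8], but composing $d$ such bounds multiplies their constants. Our two-class argument is a discrete analogue of the Yamada–Watanabe uniqueness argument [22]. The multiclass case needs a different potential function. We also use the Hellinger process [14] and, for regression, the contraction property of scaling [9].

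## 2 Preliminaries and background

### 2.1 SSDA problem setup

The covariates are $X=(X_0,X_1,\dots,X_d)$, each with values in a standard Borel space. Except in Sections 3.1 and 4.3, the label $Y$ takes $K\ge2$ values. Superscripts $(1)$ and $(0)$ denote source and target. We observe labeled source data, $N$ unlabeled target samples and $n$ labeled target samples, all independent.

Let $P$ be the target law of $X$, and let $\eta^\star(x)$ be the target law of $Y$ given $X=x$. We write $|\cdot|$ for the $\ell_1$ norm of a vector or the total variation norm of a signed measure. The loss of a predictor $\eta$ is
$$\mathcal L(\eta)=\mathbb E_P|\eta(X)-\eta^\star(X)|.$$
It bounds the excess classification risk of the plug-in classifier.

The Hellinger distance is defined by $H^2(P,Q)=\int(\sqrt{dP}-\sqrt{dQ})^2$. For a law $Q$ of $X$, we let $Q_j$ be any everywhere-defined version of the law of $X_j$ given $X_{<j}$. The letters $c,C$ denote positive universal constants whose values may change.

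**Assumption 1 (Nonlinear SCMs).** In each domain,
$$Y=F_Y(X_0,\epsilon_Y),\qquad X_j=F_j(X_{<j},Y,\epsilon_j),\quad 1\le j\le d,$$
where $X_0$ and the noises are independent. Every class has positive probability given $X_0$. For each $x_{<j}$, the $K$ conditional laws $k_j(\cdot\mid x_{<j},y)$ of $X_j$ are mutually absolutely continuous.

Apart from positivity, every acyclic SCM with independent noises has this form. The block $X_0$ contains the covariates that precede $Y$. The domains share this order, but their graphs may differ. We take the order as known until Section 5.

### 2.2 Label effects

Under Assumption 1 we can write
$$\Pr(Y=y\mid x_0)\propto e^{\psi_0(x_0,y)},\qquad k_j(dx_j\mid x_{<j},y)\propto e^{\psi_j(x_{\le j},y)}\,q_j(dx_j\mid x_{<j}).\tag{1}$$
We call $q_j$ the *baseline* and $\psi_j$ the *label effect*, and regard $\psi_j(x_{\le j})$ as a vector in $\mathbb R^K$. For $j\ge1$, it is determined up to terms that omit $x_j$ or omit $y$. Any version may be used.

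- If $X_j=f_j(X_{<j})+g_j(X_{<j},Y)+\epsilon_j$ with $\epsilon_j\sim\mathcal N(0,\sigma_j^2)$, then $\psi_j=x_jg_j/\sigma_j^2$.
- If $X_j$ follows an exponential family with statistic $T$ and natural parameter $f_j(X_{<j})+g_j(X_{<j},Y)$, then $\psi_j=\langle T(x_j),g_j\rangle$. This covers logistic, Poisson and softmax mechanisms.

In both examples, replacing $f_j$ by any other function preserves the label effect.

We measure a difference $e=(e_0,\dots,e_d)$ of label effects by the seminorm
$$\|e\|_P^2=\sum_y\mathbb E_P\,e_0(X_0,y)^2+\sum_{j=1}^d\sum_y\mathbb E_P\operatorname{Var}_P\big(e_j(X_{\le j},y)\mid X_{<j}\big).$$

## 3 Prediction from the covariate law and the label effects

### 3.1 Illustrative example

Let $Y\sim\mathcal N(0,1)$ and $X_j=f_j(X_{<j})+b_jY+\epsilon_j$, with standard normal noises and no $X_0$. Put $v_j=(1+\sum_{i\le j}b_i^2)^{-1}$ and $\mu_j=\mathbb E[X_j\mid X_{<j}]$. Gaussian updating gives
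$$\mathbb E[Y\mid X]=\sum_j b_jv_j(X_j-\mu_j).$$
The functions $f_j$ enter only through the $\mu_j$, which can be learned without labels. Moreover, $\sum_jb_j^2v_j^2\le\sum_j(v_{j-1}-v_j)\le1$. Substituting estimates $\hat\mu_j$ therefore costs at most $\sum_j\mathbb E(\hat\mu_j-\mu_j)^2$ in squared risk.

In particular, a change of the connectivity matrix that respects the known order costs no labels in this model. This is consistent with the connectivity lower bound of [12], whose construction uses self-loops that reverse the signs of label effects.

### 3.2 The general recursion

Given any covariate law $Q$ and any measurable real-valued $\psi$, set $\pi_0=\operatorname{softmax}(\psi_0)$. For $j\ge1$, set
$$\pi_j=\operatorname{softmax}\big(\psi_j(x_{\le j})+c_j(x_{<j})\big),\quad\text{where } c_j\in\mathbb R^K\text{ solves }\int\pi_j\,Q_j(dx_j\mid x_{<j})=\pi_{j-1}.\tag{2}$$
Write $\eta^{Q,\psi}=\pi_d$. A prediction requires solving $d$ convex problems in $K-1$ variables.

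**Proposition 3.1.** *The recursion (2) determines each $\pi_j$ uniquely. If a law satisfies Assumption 1 with covariate law $P$ and label effects $\psi$, its posterior is $\eta^{P,\psi}$. Conversely, for any $(Q,\psi)$, the law $Q(dx)\eta^{Q,\psi}(x,y)$ has label effects $\psi$.*

The proof is in Appendix A. The last statement shows that, when baselines are unrestricted, the covariate law places no constraint on the label effects.

### 3.3 Dimension-free stability

Define
$$\omega_2(\varepsilon)=C\varepsilon,\qquad \omega_K(\varepsilon)=a_K\,\varepsilon^{1/a_K}\ \text{ with } a_K=K^C\quad(K\ge3).$$

**Theorem 3.2 (Stability).** *There is a universal constant $C$ such that, for every $d$, all covariate laws $P,Q$ and all label effects $\psi,\psi'$,*
$$\mathbb E_P\big|\eta^{P,\psi}(X)-\eta^{Q,\psi'}(X)\big|\le\omega_K\big(H(P,Q)+\|\psi-\psi'\|_P\big).$$

The proof is in Appendix B. The label effects may be unbounded, class probabilities may be arbitrarily small, and $P$ need not be absolutely continuous with respect to $Q$. The distinction between two and three classes cannot be removed.

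**Proposition 3.3.** *For $K=3$, Theorem 3.2 is false with $\omega_3(\varepsilon)=C\varepsilon$, whatever the constant $C$.*

## 4 A new SSDA method and its risk guarantees

### 4.1 Fine-tuning the label effects

**Assumption 2 (Sparse label-effect shift).** There is a known dictionary $\phi_1,\dots,\phi_M$ of label-effect sequences with $\|\phi_m\|_P\le1$ such that
$$\psi^{(0)}=\psi^{(1)}+\sum_m\theta_m^\star\phi_m.$$
The vector $\theta^\star\in[-B,B]^M$ has at most $r\le M$ nonzero entries, and $B\ge1$. The baselines and the law of $X_0$ may change arbitrarily.

For instance, suppose that in the Gaussian mechanisms of Section 2.2 every $f_j$ changes, and $s$ unknown functions $g_j$ change by bounded class-dependent constants. Normalized atoms $x_j\mathbf 1\{y=k\}$ give $M=Kd$ and $r\le Ks$. Atoms at index $0$ describe changes in the label's own mechanism.

Let $\hat\psi$ estimate $\psi^{(1)}$ from source data, and let $\hat Q$ estimate $P$ from unlabeled target data. The method **FT-LE** (fine-tuning of label effects) has two steps.

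1. Choose $\nu$ with $\omega_K(\nu)=n^{-1/2}$. Let $\mathcal C$ consist of the predictors $\eta^{\hat Q,\,\hat\psi+\sum_m\theta_m\phi_m}$, where $\theta$ is $r$-sparse with entries in $(\nu/r)\mathbb Z\cap[-B,B]$. If $r=0$, use only $\theta=0$.
2. Apply minimum-distance selection [7] to the labeled target sample:
$$\hat\eta\in\arg\min_{\eta\in\mathcal C}\max_S\Big|\frac1n\sum_{i=1}^n\Big(\mathbf 1_S(X^i,Y^i)-\sum_y\mathbf 1_S(X^i,y)\,\eta(X^i,y)\Big)\Big|.\tag{3}$$
Here $S$ ranges over the sets $\{(x,y):\eta'(x,y)>\eta''(x,y)\}$ with $\eta',\eta''\in\mathcal C$.

### 4.2 Finite-sample risk guarantees

**Theorem 4.1 (FT-LE upper bound).** *Suppose Assumptions 1 and 2 hold and $n\ge2$. Put $\hat\varepsilon=H(P,\hat Q)+\|\hat\psi-\psi^{(1)}\|_P$. Conditionally on $\hat Q$ and $\hat\psi$,*
$$\mathbb E\,\mathcal L(\hat\eta)\le K^C\sqrt{\frac{r\log(MBn)}{n}}+3\,\omega_K(\hat\varepsilon).$$
*If $r=0$, no target labels are used.*

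The proof is in Appendix C. The complexity of the mechanisms appears only in $\hat\varepsilon$, which involves no target labels.

For example, if $P$ belongs to a model of Hellinger metric dimension $D$, estimators based on tests achieve $\mathbb EH^2(P,\hat Q)\lesssim D/N$ [2]. The source error is measured under the target law, so nonparametric source effects require overlap between the domains. For effects $\theta_jx_jy$ with bounded variables, the source error is at most a constant times the Euclidean error in $\theta$. Estimating such parameters with unknown baselines is a standard semiparametric problem [3, 20].

To assess tightness, let $\mathfrak P(d,r)$ be the following class of source-target pairs. There is no $X_0$, all variables take values in $\{-1,1\}$, and $Y$ is uniform. In domain $m$,
$$\operatorname{logit}\Pr(X_j=1\mid x_{<j},y)=f_j^{(m)}(x_{<j})+\theta_j^{(m)}y.$$
The functions $f_j^{(m)}$ are arbitrary. The vectors $\theta^{(0)},\theta^{(1)}\in[-1,1]^d$ differ in at most $r$ entries. Here $\psi_j=\theta_jx_jy/2$, so Assumption 2 holds with $M=d$ and $B=2$.

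**Theorem 4.2 (Minimax lower bound).** *For $0\le r\le d/8$, $n\ge1$ and $N\ge0$,*
$$\inf_{\hat\eta}\sup_{\mathfrak P(d,r)}\mathbb E\,\mathcal L(\hat\eta)\ge c\min\Big\{1,\ \sqrt{\frac{r\log(ed/r)}{n}}+\sqrt{\frac{2^d}{n+N}}\Big\}.$$
*The estimator may know the source law exactly. The first square root is zero when $r=0$.*

The proof is in Appendix D. On this class, the empirical law satisfies $\mathbb EH^2(P,\hat Q)\le\mathbb E\chi^2(\hat Q\,\|\,P)\le2^d/N$. With a known source and $N\ge n$, the two theorems therefore match up to the logarithm in the first term. They match up to constants if $r\le\sqrt d$ and $n$ is at most a fixed power of $d$.

With enough unlabeled data, order $r\log d$ labels give any fixed accuracy. With none, order $2^d$ labels are necessary, even when $r=0$ and only one baseline changes.

### 4.3 Real-valued labels

Let $Y\in[-1,1]$. Keep (1) for $j\ge1$, and let the law of $Y$ given $x_0$ be proportional to $e^{\psi_0}\lambda(dy\mid x_0)$ for a known probability kernel $\lambda$. This law is $\pi_0$. The recursion becomes
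$$\pi_j(dy)=w_j\,\pi_{j-1}(dy),\qquad\log w_j=\psi_j+a_j(x_{\le j})+c_j(x_{<j},y).\tag{4}$$
The bounded functions $a_j,c_j$ are chosen so that $w_j$ integrates to one in $y$ against $\pi_{j-1}$ and in $x_j$ against $Q_j$. Put $\|\psi\|_*^2=\sum_{j=0}^d\|\psi_j\|_\infty^2$.

**Theorem 4.3 (Regression).** *If $\|\psi\|_*,\|\psi'\|_*\le R$, then (4) is well defined and*
$$\mathbb E_PH^2\big(\eta^{P,\psi}(X),\eta^{Q,\psi'}(X)\big)\le C_R\big(H^2(P,Q)+\|\psi-\psi'\|_*^2\big),\tag{5}$$
*where $C_R$ depends only on $R$.*

*Suppose Assumption 2 holds with $\|\cdot\|_*$ in place of $\|\cdot\|_P$, that $\|\psi^{(0)}\|_*\le R$, and that $\|\hat\psi-\psi^{(1)}\|_*\le1$. Form the candidates of FT-LE with $\nu=n^{-1/2}$, keeping those whose label effects have norm at most $R+2$. Let $\hat f$ be the least-squares choice among their posterior means. For $n\ge2$, its expected excess squared risk, given $\hat Q$ and $\hat\psi$, is at most*
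$$C_R\Big(\frac{r\log(MBn)}n+H^2(P,\hat Q)+\|\hat\psi-\psi^{(1)}\|_*^2\Big).$$

The proof is in Appendix C. The excess risk here is relative to the best measurable predictor.

## 5 Selecting from multiple causal orders

Suppose there are $L$ candidate specifications, each consisting of an order, a dictionary, a sparsity level and a source estimate. Following the multiple-start strategy of [12], run FT-LE for each specification on half of the labels. Then apply (3) to the $L$ outputs, using the other half.

**Corollary 5.1.** *If $n\ge4$ and one specification satisfies Assumptions 1 and 2, then, with the parameters of that specification,*
$$\mathbb E\,\mathcal L(\hat\eta)\le K^C\sqrt{\frac{r\log(MBn)+\log L}{n}}+9\,\omega_K(\hat\varepsilon).$$

This follows from Theorem 4.1 and Lemma C.1. There are $(d+1)!$ orders of $d$ covariates and a label. Complete ignorance of the order therefore costs at most $O(d\log d)$ additional labels at fixed accuracy and fixed $K$.

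## 6 Discussion

In the models studied here, target labels are needed for changes in how the label enters the mechanisms. Unlabeled data handle all changes in the baselines.

The results have several limits. They need enough unlabeled data to estimate the covariate law, and the search in FT-LE is exponential in $r$. The Hölder exponent for $K\ge3$ is small, and its optimal value is open. Cycles and hidden confounders, which [12] allows in the linear case, may change many label effects at once. Unknown nonlinear mixing of the causal variables is not covered.

## Appendix A. Proof of Proposition 3.1

Let $\operatorname{lse}(u)=\log\sum_ye^{u_y}$. The equation in (2) is the first-order condition for minimizing
$$c\mapsto\int[\operatorname{lse}(\psi_j+c)-\operatorname{lse}(\psi_j)]\,dQ_j-\langle\pi_{j-1},c\rangle.$$
This function is finite and strictly convex modulo constant vectors. Its asymptotic slope in a nonconstant direction $c$ is $\max_yc_y-\langle\pi_{j-1},c\rangle>0$. It therefore has a unique minimizer with $\sum_yc_y=0$, and this minimizer is measurable in $x_{<j}$.

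By Bayes' rule and (1), the posterior given $X_{\le j}$ has the softmax form in (2). The tower property gives the equation in (2). Uniqueness and induction prove the second statement.

Conversely, $(\pi_j)$ is a $Q$-martingale. Under $Q(dx)\pi_d(y)$, the posterior given $X_{\le j}$ is thus $\pi_j$. Hence $k_j(dx_j\mid x_{<j},y)=Q_j(dx_j)\pi_j(y)/\pi_{j-1}(y)$, which has the form (1). ∎

## Appendix B. Proofs of the stability results

We write $\mathbb E_j$ for conditional expectation at time $j$. A variable indexed by $j$ is *predictable* if it is known at time $j-1$.

### B.1 A comparison lemma

**Lemma B.1.** *Let $(\pi_j)$ be a martingale and $(\rho_j)$ an adapted process, both in the open simplex of $\mathbb R^K$, with $\rho_0=\pi_0$. Suppose $\rho_j(y)\propto\pi_j(y)e^{U_j(y)}$ with $U_j$ predictable. Put $b_j=\mathbb E_{j-1}\rho_j-\rho_{j-1}$, and suppose $\mathbb E\sum_j|b_j|\le\beta$. Then $\mathbb E|\rho_d-\pi_d|\le\beta$ if $K=2$. For every $K$, it is at most $a\beta^{1/a}$ with $a=K^C$.*

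For $K=2$, the sign of $\rho_j(1)-\pi_j(1)$ is predictable. Therefore
$$\mathbb E_{j-1}|\rho_j-\pi_j|=|\mathbb E_{j-1}(\rho_j-\pi_j)|\le|\rho_{j-1}-\pi_{j-1}|+|b_j|,$$
which proves that case.

For general $K$, we use the potential
$$\Phi(p,q)=\sum_{y<z}|F_{yz}|,\qquad F_{yz}=q_yp_z-p_yq_z.$$
With $\delta=q-p$, we have $F_{yz}=\delta_yp_z-p_y\delta_z$ and $\delta_y=\sum_zF_{yz}$. Thus $|\delta|/2\le\Phi\le|\delta|$, and $\Phi$ is 1-Lipschitz in $q$.

**Lemma B.2 (One step).** *Let $(\tilde p,\tilde q)$ be a random pair in the open simplex with mean $(p,q)$. Suppose $\tilde q\propto\tilde pe^U$ for a fixed vector $U$. For $0<\kappa\le1$, put*
$$\zeta=|\tilde p-p|,\qquad\xi=\max_u\frac{|\tilde u-u|}{u+\kappa},\qquad D=\mathbb E\min(\xi,\xi^2),$$
*where $u$ runs over the $2K$ coordinates of $(p,q)$. Write $\Phi=\Phi(p,q)$ and $\tilde\Phi=\Phi(\tilde p,\tilde q)$. With $A=CK^4$, for every $L\ge1$,*
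$$\mathbb E\big[\tilde\Phi e^{-L^2\zeta^2}\big]\le\Phi+A(\Phi+\kappa)\big(D/L+L\,\mathbb E\zeta^2\big).$$

*Proof.* Tildes mark quantities computed from $(\tilde p,\tilde q)$. Let $s$ be the matrix with entries $s_{yz}=\operatorname{sign}(U_y-U_z)$. This is also the sign of $\tilde F_{yz}$. Hence $\tilde\Phi=\langle\tilde\delta,s\tilde p\rangle$, and for any vector $g$,
$$\langle\tilde\delta,g\rangle=\sum_{U_y>U_z}|\tilde F_{yz}|(g_y-g_z).$$
For $g=s\mathbf 1$, each difference $g_y-g_z$ in this sum is at least 2. Taking expectations gives
$$\mathbb E\tilde\Phi\le\tfrac12\langle\delta,s\mathbf 1\rangle\le K\Phi.\tag{6}$$
For $g=sp$, each difference is nonnegative, so $\langle\tilde\delta,sp\rangle\ge0$. The expectation of this quantity is $\sum_{y<z}s_{yz}F_{yz}\le\Phi$. With $w=e^{-L^2\zeta^2}$, it follows that
$$\mathbb E[w\tilde\Phi]\le\Phi+J,\qquad J=\mathbb E\big[w\langle\tilde\delta,s(\tilde p-p)\rangle\big].$$
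We will use $\|s(\tilde p-p)\|_\infty\le\zeta$, $w\zeta\le1/L$ and $1-w\le L\zeta$.

If $D>1/64$, then (6) gives $J\le2K\Phi/L\le128K\Phi D/L$, as required. Assume now that $D\le1/64$. Put
$$t_{yz}=\tanh\frac{U_y-U_z}{2},\qquad G_{yz}=q_yp_z+p_yq_z,\qquad m=p+q.$$
Then $\tilde F_{yz}=t_{yz}\tilde G_{yz}$. We claim that
$$|t_{yz}|\,(\min(m_y,m_z)+\kappa)\le CK^2(\Phi+\kappa).\tag{7}$$

This is immediate if $\Phi+\kappa>1/(2K)$. Otherwise, choose a class $o$ with $p_o\ge1/K$, so that $q_o\ge1/(2K)$. Markov's inequality gives $\Pr(\xi>1/4)\le1/4$ and, by (6), $\Pr(\tilde\Phi>2K\Phi)\le1/2$. Take an outcome outside both events. There every coordinate satisfies $\tilde u\ge(3u-\kappa)/4$, and in particular $\tilde p_o,\tilde q_o\ge1/(4K)$. Consequently
$$|t_{yo}|\,\frac{3m_y-2\kappa}{16K}\le|\tilde F_{yo}|\le2K\Phi.$$
Since $|t_{yz}|\le|t_{yo}|+|t_{zo}|$, claim (7) follows.

Expanding the products gives $G_{yz}\le\min(m_y,m_z)$ and $|\tilde G_{yz}-G_{yz}|\le3(\min(m_y,m_z)+\kappa)\xi$. By (7), the nonrandom vector $\delta_y^\circ=\sum_zt_{yz}G_{yz}$ satisfies
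$$|\delta^\circ|\le CK^4(\Phi+\kappa),\qquad|\tilde\delta-\delta^\circ|\le CK^4(\Phi+\kappa)\xi.$$
Because $\mathbb E\tilde p=p$,
$$J=\mathbb E\big[w\langle\tilde\delta-\delta^\circ,s(\tilde p-p)\rangle\big]+\mathbb E\big[(w-1)\langle\delta^\circ,s(\tilde p-p)\rangle\big]\le CK^4(\Phi+\kappa)\,\mathbb E[w\xi\zeta+L\zeta^2].$$
Finally, $w\xi\zeta\le\xi/L$ when $\xi\ge1$, and $w\xi\zeta\le\xi^2/L+L\zeta^2$ when $\xi<1$. ∎

*Proof of Lemma B.1 for general $K$.* We may assume $0<\beta<1$. Put $\kappa=\sqrt\beta$ and $\ell=\log(1/\kappa)$. Freeze both processes just before the first step at which $\sum_{i\le j}|b_i|>\kappa$. This decision is predictable, so the hypotheses are preserved. It changes the terminal values with probability at most $\kappa$. Now $\sum_j|b_j|\le\kappa$ surely.

Define
$$S_j=\Phi(\pi_j,\rho_j)+2\kappa-\sum_{i\le j}|b_i|.$$
Apply Lemma B.2 conditionally at step $j$, with $p=\pi_{j-1}$ and $q=\rho_{j-1}+b_j$, and write $\zeta_j,D_j$ for its quantities. Since
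$$\Phi(p,q)+\kappa\le\Phi(p,q)+2\kappa-\sum_{i\le j}|b_i|\le S_{j-1},$$
we obtain
$$\mathbb E_{j-1}\big[S_je^{-L^2\zeta_j^2}\big]\le S_{j-1}\exp\big(AD_j/L+AL\,\mathbb E_{j-1}\zeta_j^2\big).$$
Take $L=144KA$. Iteration gives
$$\mathbb E[S_de^{-\Lambda}]\le2\kappa,\qquad\Lambda=\frac AL\sum_jD_j+L^2\sum_j(\zeta_j^2+\mathbb E_{j-1}\zeta_j^2).\tag{8}$$
We show that each of the two terms of $\Lambda$ is at most $\ell/4$ with high probability.

*The first term.* Fix a coordinate $u_j$ of $(\pi_j,\rho_j)$. Put $t=(u_j+\kappa)/(\mathbb E_{j-1}u_j+\kappa)$, $x=|t-1|$ and $D_j^u=\mathbb E_{j-1}\min(x,x^2)$. The elementary bound $\sqrt t\le(1+t)/2-\min(x,x^2)/12$ gives
$$\mathbb E_{j-1}\sqrt{u_j+\kappa}\le\sqrt{u_{j-1}+\kappa}\,\exp\Big(\frac{|b_j|}{2\kappa}-\frac{D_j^u}{12}\Big).$$
Iterating and using $u_d\ge0$, we get $\mathbb E\exp(\sum_jD_j^u/12)\le3/\sqrt\kappa$. Hence $\Pr(\sum_jD_j^u>18\ell)\le3\kappa$. Since $D_j\le\sum_uD_j^u$, the first term exceeds $\ell/4$ with probability at most $6K\kappa$.

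*The second term.* Put $\alpha_j=\zeta_j^2+\mathbb E_j\zeta_{j+1}^2$, with $\zeta_0=\zeta_{d+1}=0$. Orthogonality of martingale increments gives $\mathbb E_j\sum_{i>j}\zeta_i^2\le K$. Thus $\mathbb E_j\sum_{i\ge j}\alpha_i\le4+2K\le4K$. Expanding a power over ordered indices and conditioning successively yields $\mathbb E(\sum_j\alpha_j)^k\le k!(4K)^k$. Therefore $\mathbb E\exp(\sum_j\alpha_j/(8K))\le2$, and the second term exceeds $\ell/4$ with probability at most $2\kappa^{1/(32KL^2)}$.

By (8), $\mathbb E[S_d\mathbf 1\{\Lambda\le\ell/2\}]\le2\sqrt\kappa$. For the original processes we conclude that
$$\mathbb E|\rho_d-\pi_d|\le4\sqrt\kappa+2\big(\kappa+6K\kappa+2\kappa^{1/(32KL^2)}\big).$$
Since $L=CK^5$, this has the stated form. ∎

### B.2 Proof of Theorem 3.2

All expectations are under $P$, with the filtration generated by $X_{\le j}$. Let $h_j=H(P_j,Q_j)$, which is predictable. Let $Z_j$ be the likelihood ratio of $Q$ to $P$ for $X_{\le j}$, defined $P$-almost surely.

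**Lemma B.3.** *With $H=H(P,Q)$,*
$$\Pr\big(\min_jZ_j<1/4\big)\le4H^2,\qquad\mathbb E\sum_{j\ge1}h_j^2\,\mathbf 1\{Z_{j-1}\ge1/4\}\le2H^2.$$

*Proof.* We have $\mathbb E_{j-1}\sqrt{Z_j}=\sqrt{Z_{j-1}}(1-h_j^2/2)$ and $\mathbb E\sqrt{Z_d}=1-H^2/2$. Telescoping gives $\sum_j\mathbb E[\sqrt{Z_{j-1}}h_j^2]\le H^2$, which proves the second bound.

Let $\sigma$ be the first $j$ with $Z_j<1/4$, or $d$ if there is none. Both $Z$ and $\sqrt Z$ are supermartingales, so $\mathbb E(1-\sqrt{Z_\sigma})^2\le2-2\mathbb E\sqrt{Z_d}=H^2$. This proves the first bound. ∎

Let $\varepsilon=H(P,Q)+\|\psi-\psi'\|_P$. We may assume $\varepsilon\le1$. Let $\pi$ and $\pi'$ be the recursions for $(P,\psi)$ and $(Q,\psi')$.

**(a) Making the ratio predictable.** Put $e_0=\psi_0'-\psi_0$ and, for $j\ge1$,
$$e_j=\psi_j'-\psi_j-\mathbb E_{j-1}(\psi_j'-\psi_j).$$
The martingale $W_j=\sum_{i\le j}e_i$ satisfies $\mathbb E\|W_d\|_2^2\le\varepsilon^2$. Define
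$$T(p,u)_y=\frac{p_ye^{-u_y}}{\sum_zp_ze^{-u_z}},\qquad\rho_j=T(\pi_j',W_j).$$
Then $\rho_0=\pi_0$. Moreover, $\rho_j\propto\pi_je^{U_j}$ with the predictable vector
$$U_j=c_j'-c_j+\mathbb E_{j-1}(\psi_j'-\psi_j)-W_{j-1}.$$

**(b) Stopping.** Call step $j\ge1$ active if $\sum_{i=1}^jh_i^2\le1$ and, for all $i<j$, both $Z_i\ge1/4$ and $\|W_i\|_2\le1$. Activity is predictable, and the active steps form an initial segment $1,\dots,\tau$. Lemma B.3 and Doob's inequality give
$$\Pr(\tau<d)\le7\varepsilon^2,\qquad\mathbb E\sum_{j=1}^\tau h_j^2\le2\varepsilon^2.\tag{9}$$

**(c) The increments of $\pi'$.** Put $\Delta_j=\pi_j'-\pi_{j-1}'$ and $v_j=\mathbb E_{j-1}|\Delta_j|^2$. By (2), $\Delta_j$ has mean zero under $Q_j$. For densities $f,g$,
$$|f-g|\le2\sqrt f\,|\sqrt f-\sqrt g|+(\sqrt f-\sqrt g)^2.$$
Applying this to $P_j,Q_j$ and using $|\Delta_j|\le2$ gives
$$|\mathbb E_{j-1}\Delta_j|\le2h_j\sqrt{v_j}+2h_j^2.\tag{10}$$
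It follows that
$$\mathbb E_{j-1}\|\pi_j'\|_2^2-\|\pi_{j-1}'\|_2^2\ge\frac{v_j}K-4h_j\sqrt{v_j}-4h_j^2\ge\frac{v_j}{2K}-10Kh_j^2.$$
Summing over active steps yields $\mathbb E_{j-1}\sum_{i=j}^\tau v_i\le CK^2$. For $V=\sum_{j=1}^\tau v_j$, we have $V^2\le2\sum_{j\le\tau}v_j\sum_{i=j}^\tau v_i$. Hence $\mathbb EV\le CK^2$ and $\mathbb EV^2\le CK^4$.

**(d) The drift of $\rho$.** Use the $\ell_1$ norm for $p$ and $T$, and the sup norm for $u$. The first two $u$-derivatives of $T$ are universally bounded. When $\|u\|_\infty\le1$, so are all derivatives of order at most three. Since $T(p,0)=p$, the second $p$-derivative along the simplex is then $O(\|u\|_\infty)$. At an active step, Taylor expansion at $(\pi_{j-1}',W_{j-1})$ gives
$$\rho_j-\rho_{j-1}=\partial_pT\,\Delta_j+\partial_uT\,e_j+O\big(\|W_{j-1}\|_2|\Delta_j|^2+|\Delta_j|\|e_j\|_2+\|e_j\|_2^2\big).$$
Let $s_j=\mathbb E_{j-1}\|e_j\|_2^2$. By (10) and $\mathbb E_{j-1}e_j=0$, the drift satisfies
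$$|b_j|\le C\big(h_j\sqrt{v_j}+h_j^2+\|W_{j-1}\|_2v_j+\sqrt{v_js_j}+s_j\big).$$
We have $\mathbb E\sum_js_j\le\varepsilon^2$ and $\mathbb E\max_j\|W_j\|_2^2\le4\varepsilon^2$. Cauchy–Schwarz, (9) and the bounds on $V$ now give $\mathbb E\sum_{j\le\tau}|b_j|\le CK^2\varepsilon$.

**(e) Conclusion.** Apply Lemma B.1 to $\pi$ and $\rho$ stopped at $\tau$, with $\beta=CK^2\varepsilon$. Since $|\rho_d-\pi_d'|\le C\|W_d\|_2$,
$$\mathbb E|\pi_d-\pi_d'|\le2\Pr(\tau<d)+\mathbb E|\pi_\tau-\rho_\tau|+C\varepsilon\le\omega_K(\varepsilon).\qquad∎$$

### B.3 Proof of Proposition 3.3

Take no $X_0$ and $\psi_0=(t,0,0)$. We construct $P$ and $\psi_1,\dots,\psi_d$, none depending on $t$, with binary covariates. Let $\delta_j$ be the derivative of $\pi_j$ at $t=0$, and put $\Gamma(p)=\operatorname{diag}(p)-pp^\top$. Implicit differentiation of (2) gives
$$\delta_j=\Gamma(\pi_j)\dot c_j,\qquad\mathbb E_{j-1}[\Gamma(\pi_j)]\,\dot c_j=\delta_{j-1}.$$

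Given the past, number the classes so that $|\delta_{j-1}(3)|$ is smallest. Let $X_j\in\{1,2\}$ equal $Y$ with probability $1-\gamma$ when $Y\in\{1,2\}$, and be uniform when $Y=3$. This mechanism, with the posterior $\pi_{j-1}$ at $t=0$, defines $P_j$ and $\psi_j$.

As $\gamma\downarrow0$, the posterior on $\{X_j=y\}$ becomes supported on $\{y,3\}$. The matrix $\mathbb E_{j-1}\Gamma(\pi_j)$ tends to a weighted Laplacian of the path $1$–$3$–$2$, which is invertible modulo constants. So $\delta_j$ converges. On $\{X_j=y\}$, its limit has the two entries $\pm\delta_{j-1}(y)/P_j(y)$ and is otherwise zero. Hence
$$\mathbb E_{j-1}|\delta_j|\to2\big(|\delta_{j-1}(1)|+|\delta_{j-1}(2)|\big)\ge\tfrac43|\delta_{j-1}|.$$
Choosing $\gamma>0$ small at each history gives $\mathbb E|\delta_d|\ge(5/4)^d|\delta_0|$. The perturbation has seminorm $|t|$ and $\delta_0\ne0$, so no Lipschitz constant is uniform in $d$. ∎

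## Appendix C. Proofs of the risk upper bounds

**Lemma C.1.** *For any fixed finite family $\mathcal C$, rule (3) satisfies*
$$\mathbb E\,\mathcal L(\hat\eta)\le3\min_{\eta\in\mathcal C}\mathcal L(\eta)+C\sqrt{\log(\#\mathcal C)/n}.$$

*Proof.* Assume $\#\mathcal C\ge2$. Let $t_S(\eta)$ be the expectation of the average in (3), so that $|t_S(\eta)|\le\mathcal L(\eta)/2$. Let $W$ be the largest deviation of these averages from their expectations. Hoeffding's inequality gives $\mathbb EW\le C\sqrt{\log(\#\mathcal C)/n}$.

If $\eta^\circ$ is the best candidate, then $\max_S|t_S(\hat\eta)|\le\mathcal L(\eta^\circ)/2+2W$. For $S=\{\hat\eta>\eta^\circ\}$,
$$\tfrac12\mathbb E_P|\hat\eta-\eta^\circ|=t_S(\eta^\circ)-t_S(\hat\eta)\le\mathcal L(\eta^\circ)+2W.$$
The triangle inequality finishes the proof. ∎

### C.1 Proof of Theorem 4.1

By Proposition 3.1, $\eta^\star=\eta^{P,\psi^{(0)}}$. The case $r=0$ is then Theorem 3.2.

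For $r\ge1$, round $\theta^\star$ toward zero on the grid. This moves the label effects by at most $\nu$ in $\|\cdot\|_P$. By Theorem 3.2 and subadditivity of $\omega_K$, some candidate has loss at most $\omega_K(\hat\varepsilon)+n^{-1/2}$. Also,
$$\log(\#\mathcal C)\le r\log\big(M(2Br/\nu+1)\big)\le K^Cr\log(MBn).$$
Apply Lemma C.1. ∎

### C.2 Proof of Theorem 4.3

In this proof, constants may depend on $R$. Fix a step and its past, and drop the index $j$. Write $\mu=P_j$, $\mu'=Q_j$, $p=\pi_{j-1}$ and $p'=\pi_{j-1}'$. Let $\Delta=\max(\|\psi\|_\infty,\|\psi'\|_\infty)$ and $\operatorname{osc}=\sup-\inf$.

**(a) Existence.** Define
$$\mathsf Ac(x)=-\log\int e^{\psi(x,y)+c(y)}p(dy),\qquad\mathsf Ba(y)=-\log\int e^{\psi(x,y)+a(x)}\mu(dx).$$
Both outputs have oscillation at most $2\Delta$. The derivative of $\mathsf A$ at $c$ in direction $g$ is $-\int g\,dp_x$, where $p_x\propto e^{\psi(x,\cdot)+c}p$. Since $p_x\ge e^{-4\Delta}p_{x'}$ for all $x,x'$, the map $\mathsf A$ contracts oscillation by the factor $1-e^{-4\Delta}$. So does $\mathsf B$.

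Thus $\mathsf{BA}c-c$ is constant for a unique bounded $c$ modulo constants. Integrating $w=e^{\psi+\mathsf Ac+c}$ in both orders shows that this constant is zero. This solves (4), with $|\log w|\le4\Delta$. The iteration also shows measurability in the past. For a law of the form (1), Bayes' rule gives a solution of (4), so $\eta^{P,\psi}$ is its posterior.

**(b) Perturbation.** Primes mark the objects built from $(\psi',\mu',p')$. Put
$$\gamma=\|\psi-\psi'\|_\infty+\Delta\big(|\mu-\mu'|+|p-p'|\big).$$
On inputs of oscillation at most $2\Delta$, the normalized integrands in (a) lie within $C\Delta$ of one. On such inputs, $\mathsf A-\mathsf A'$ and $\mathsf B-\mathsf B'$ are therefore bounded by $C\gamma$. For the two fixed points,
$$\operatorname{osc}(c-c')\le(1-e^{-4\Delta})\operatorname{osc}(c-c')+C\gamma.$$
It follows that $\|\log w-\log w'\|_\infty\le C\gamma$.

**(c) Accumulation.** Let $I_j=\mathrm{KL}(\pi_j\|\pi_j')$. The marginal constraints on $w$ and $w'$ give the identity
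$$\mathbb E_{j-1}I_j-I_{j-1}=\iint\Big(w\log\frac w{w'}-w+w'\Big)d\mu\,dp-\iint(w'-1)\,d(\mu-\mu')\,d(p-p').$$
The right side is at most $C\gamma^2+C\Delta|\mu-\mu'||p-p'|$. Use $|\mu-\mu'|\le2h_j$ and Pinsker's inequality $|p-p'|^2\le2I_{j-1}$. Restoring indices,
$$\mathbb E_{j-1}I_j\le(1+C\Delta_j^2)I_{j-1}+C\big(h_j^2+\|\psi_j-\psi_j'\|_\infty^2\big).$$
Also, $I_0\le C\|\psi_0-\psi_0'\|_\infty^2$ and $\sum_j\Delta_j^2\le2R^2$. Iterating up to the stopping time $\sigma$ of Lemma B.3 gives
$$\mathbb EI_\sigma\le C\big(H^2(P,Q)+\|\psi-\psi'\|_*^2\big).$$
Since $H^2(\pi_d,\pi_d')\le I_\sigma+2\cdot\mathbf 1\{\sigma<d\}$, inequality (5) follows.

**(d) Least squares.** Posterior means differ by at most twice the Hellinger distance, which settles $r=0$. For $r\ge1$, the rounded candidate is retained. By (5), its excess risk is at most $C(H^2(P,\hat Q)+\|\hat\psi-\psi^{(1)}\|_*^2+1/n)$. For responses and predictors in $[-1,1]$, least squares over a finite family $\mathcal C$ has expected excess risk at most twice the smallest in the family plus $C(1+\log\#\mathcal C)/n$ [11, Theorem 7.1]. This gives the stated bound. ∎

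## Appendix D. Proof of the risk lower bound

We prove each term of Theorem 4.2 on a subfamily with a fixed source law.

### D.1 The term $\sqrt{r\log(ed/r)/n}$

We use Fano's inequality in the following form [21, Theorem 2.5]. Suppose a null and $J\ge2$ alternatives are pairwise $2s$-separated, and each alternative has KL divergence at most $(\log J)/10$ from the null. Then the minimax risk is at least $cs$.

**1. Designing the distributions.** For $1\le r\le d/8$, there are $J$ subsets of $\{1,\dots,d\}$ of size $r$, with pairwise symmetric differences at least $r/2$ and $\log J\ge(r/8)\log(1+d/(2r))$ [17, Lemma 4.14].

Let the source be uniform, so $\theta^{(1)}=0$. For each subset $S$, take $P$ uniform and $\tanh\theta_j^{(0)}=t\mathbf 1\{j\in S\}$, where
$$t^2=c_0\min\{1/r,\ \log(ed/r)/n\}$$
and $c_0$ is small. Proposition 3.1 supplies a target in $\mathfrak P(d,r)$. The null is $S=\emptyset$. The unlabeled data have the same law under all these targets.

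**2. Bounding the divergence.** Write $\pi_j$ for the posterior probability of $Y=1$. Then $\pi_j=\pi_{j-1}+g_jX_j$ with $g_j$ predictable. The two possible values of $\operatorname{logit}\pi_j$ differ by $2\theta_j^{(0)}$, which is equivalent to
$$g_j=\tanh(\theta_j^{(0)})\big(\pi_{j-1}(1-\pi_{j-1})+g_j^2\big).$$
Thus $g_j=0$ off $S$, while $t\pi_{j-1}(1-\pi_{j-1})\le g_j\le t/2$ on $S$. Hence $\mathbb E(\pi_j-1/2)^2\le rt^2/4\le1/8$. Bounding KL by $\chi^2$, the divergence of the whole sample from the null is at most $nrt^2\le(\log J)/10$.

**3. Separation.** The preceding bounds give $\mathbb E[\pi_dX_j]=\mathbb Eg_j\ge t/8$ on $S$, and this expectation is zero off $S$. Let $S'$ be another subset or the empty set. Put $f=\pi_d^S-\pi_d^{S'}$, $k=\#(S\setminus S')\ge r/4$ and $V=k^{-1/2}\sum_{j\in S\setminus S'}X_j$. We have $\|f\|_{L^2}\le t\sqrt r$ and $\mathbb EV^4\le3$. By Hölder's inequality,
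$$t\sqrt r/16\le\mathbb E[fV]\le\|f\|_{L^1}^{1/2}\|f\|_{L^2}^{1/2}\|V\|_{L^4}.$$
So $\|f\|_{L^1}\ge ct\sqrt r$, and Fano's inequality gives the first term.

### D.2 The term $\sqrt{2^d/(n+N)}$

Let $\varsigma$ be the logistic function. For $|a|\le1/2$, define a law $\mathsf P_a$ of $(X_d,Y)$ by
$$\mathsf P_a(Y=1\mid X_d=x)=\varsigma(a+x),\qquad\mathsf P_a(X_d=1)=\frac{1/2-\varsigma(a-1)}{\varsigma(a+1)-\varsigma(a-1)}.$$
Under each $\mathsf P_a$, the label is uniform and the label effect is $xy/2$. The four cell probabilities are positive and smooth in $a$. Hence $\mathrm{KL}(\mathsf P_{\pm t}\|\mathsf P_{\mp t})\le Ct^2$.

Let $Z=X_{<d}$ be uniform. Given signs $(\epsilon_z)$, let the target law of $(X_d,Y)$ given $Z=z$ be $\mathsf P_{t\epsilon_z}$. Let the source use $\mathsf P_0$. Then $\theta^{(0)}=\theta^{(1)}$, and only $f_d$ differs between the domains.

Flipping one sign changes the law of the sample by KL divergence at most $C(n+N)t^22^{-d}$, even if all labels are revealed. Choose $t=c\min\{1,\sqrt{2^d/(n+N)}\}$. By Pinsker's inequality, under independent uniform signs, every guess of $\epsilon_z$ is wrong with probability at least $1/4$.

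An estimator $\hat\eta$ gives such a guess: choose whichever of $\varsigma(1\pm t)$ is closer to its estimate of $\Pr(Y=1\mid Z=z,X_d=1)$. Each wrong guess contributes at least $ct2^{-d}$ to $\mathcal L(\hat\eta)$. Summing over the $2^{d-1}$ values of $z$ gives risk at least $ct$. Taking the larger of the bounds in D.1 and D.2 proves Theorem 4.2. ∎
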